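\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Ran}{\mathbf{Range}}
\newcommand{\smin}{\tilde\sigma_{\min}}
\newcommand{\xmin}{|\hat x|_{\min}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Linear Convergence of Averaged Sparse Kaczmarz\\ by a Sign Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized sparse Kaczmarz method with averaging (RSKA) finds sparse
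solutions of linear systems by combining several row updates in each step.
Tondji and Lorenz proved that it converges linearly in expectation, with an
explicit rate. Their proof imports an error bound which rests on the restricted
strong convexity of a dual function. We give a short proof of their theorem that
includes the error bound. Soft shrinkage is monotone, so the nonzero entries of
the error have the same signs as those of a vector in the row space. Minimizing
a Rayleigh quotient over this sign pattern bounds the error by the residual. The
rest is a comparison of coordinates and the second moment of a sample mean. The
hypotheses are unchanged, and the contraction factor is slightly improved.
\end{abstract}

\section{Introduction}

Let $\A\in\RR^{m\times n}$ have nonzero rows $a_1^T,\dots,a_m^T$, let
$b\in\Ran(\A)$ and let $\lambda\ge0$. A common way to look for a sparse solution
of $\A x=b$ is to compute the unique minimizer $\hat x$ of
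\begin{equation}\label{eq:problem}
 f(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{subject to}\quad \A x=b .
\end{equation}
Tondji and Lorenz~\cite{TL} introduced a parallel row-action method for this
problem. Their main theorem, \cite[Theorem~4.8]{TL}, gives an explicit linear
rate of convergence. The aim of this paper is a simpler proof of that theorem.

\subsection{Related Work}

\paragraph{Sparse Kaczmarz and Averaging.}
Strohmer and Vershynin~\cite{SV} established a linear rate for the randomized
Kaczmarz method, and Sch\"opfer and Lorenz~\cite{SL} did so for its sparse
variant. Averages of independent steps were analyzed for $\lambda=0$
in~\cite{MTMN,Nec,RT}. The RSKA method of~\cite{TL} combines averaging with the
componentwise soft shrinkage $S_\lambda(t)=\sign(t)\max\{|t|-\lambda,0\}$. It
takes a batch size $\eta$, weights $w_i$ and probabilities $p_i$, and starts
from $x_0=x_0^*=0$. Step $k$ draws a new list $\tau_k$ of $\eta$ independent row
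indices, each with distribution $p$, and sets
\begin{equation}\label{eq:rska}
 \delta_k=\frac1\eta\sum_{i\in\tau_k}w_i\,
   \frac{\scp{a_i}{x_k}-b_i}{\|a_i\|_2^2}\,a_i,\qquad
 x_{k+1}^*=x_k^*-\delta_k,\qquad x_{k+1}=S_\lambda(x_{k+1}^*).
\end{equation}

\paragraph{Error Bounds.}
The hard part of the analysis is to bound the Bregman distance to $\hat x$ by an
explicit multiple of the squared residual. In~\cite{TL} this bound is quoted
from~\cite{SL}, and it goes back to the restricted strong convexity theorem of
Lai and Yin~\cite{LY}. That argument projects onto the set of dual solutions and
combines the optimality conditions of the projection with a quantitative
inequality for $S_\lambda$ and a constrained eigenvalue estimate. Bounds for
more general objectives follow from calmness and linear
regularity~\cite{SL,SLTW}, but they do not give the explicit constant. Recent
analyses such as~\cite{DXYY,LDY,TMT} assume an error bound or quote one. We know
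of no earlier route to the explicit constant other than the one through~\cite{LY}.

\paragraph{Sign Patterns and Submatrices.}
The linear algebra that we use is classical. Lemma~\ref{lem:sign} is a form of
the bound on scaled pseudoinverses of Stewart~\cite{Ste}, Todd~\cite{Tod} and
O'Leary~\cite{OL}; see~\cite{PVZ} for its history, including the work of Dikin
and of Ben-Tal and Teboulle. Its proof uses the fact that a minimizer of a
Rayleigh quotient over an orthant yields an eigenvector of a principal
submatrix. This is familiar from Pareto eigenvalues~\cite{See}, and a related
reduction to submatrices is made in the dual space in~\cite{LY}. The idea of
passing from the Bregman distance to a Euclidean distance, and from there to the
residual, appears with unspecified constants in Section~3 of the preprint
version of~\cite{SL}.

\subsection{Contribution and Organization}

What we add is the observation that the sign argument applies directly to the
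primal error $x_k-\hat x$. This leads to the following.
\begin{itemize}
\item The error bound is proved in two short lemmas, with a smaller constant.
 The dual solution set, the projection onto it and restricted strong convexity
 are not needed.
\item Together with a standard mini-batch estimate, this proves
 \cite[Theorem~4.8]{TL} in full. That estimate is computed directly, in place of
 the sampling matrices, the three-point inequality and the singular value
 perturbation bound of \cite[Lemmas~4.2, 4.3, 4.5--4.7]{TL}. The only theorem we
 quote is the Lagrange multiplier rule.
\end{itemize}
Section~\ref{sec:basic} records two formulas for the Bregman distance.
Section~\ref{sec:interp} explains the idea and is not used in the proof, which
is in Section~\ref{sec:conv}. Section~\ref{sec:concl} concludes.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius
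norm and $\sigma_{\max}$ for the largest singular value. The diagonal matrix of
the weights is $\W$, and $\EE_k$ is the expectation given
$\tau_0,\dots,\tau_{k-1}$. If $b=0$, then every iterate equals $\hat x=0$, so we
assume $b\ne0$. With $\A_J$ denoting the columns of $\A$ indexed by $J$, put
\[
 \xmin=\min\{|\hat x_j| : \hat x_j\neq0\},\qquad
 \smin(\A)=\min\{\sigma>0 : \sigma\text{ is a singular value of some }\A_J\}.
\]
In~\cite{TL}, $\smin(\A)$ is written as the least value of $\|\A_Ju\|/\|u\|$
over all $\A_J\ne0$ and $u\ne0$. If that value is positive, it equals ours. If
it is zero, as happens whenever $n>m$, the rate in~\cite{TL} is defined only
after zero singular values are excluded. Our definition covers both cases.

\section{Basic notions}\label{sec:basic}

Let $x^*\in\RR^n$ and $x=S_\lambda(x^*)$. Then $c=x^*-x$ is the point of the
cube $[-\lambda,\lambda]^n$ nearest to $x^*$, and
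\begin{equation}\label{eq:c}
 |c_j|\le\lambda\ \text{ for all }j,\qquad
 c_j=\lambda\sign(x_j)\ \text{ if }x_j\ne0 .
\end{equation}
Conversely, \eqref{eq:c} implies $S_\lambda(x+c)=x$. Since \eqref{eq:c}
describes the subgradients of $\lambda\|\cdot\|_1$ at $x$, the relations
$x=S_\lambda(x^*)$ and $x^*\in\partial f(x)$ are equivalent.

The multiplier rule \cite[Theorem~27.4]{Roc} states that a finite convex
function has a subgradient in $\Ran(\A^T)$ at each of its minimizers on
$\{x:\A x=b\}$. For \eqref{eq:problem} this means that
\begin{equation}\label{eq:mult}
 \hat x=S_\lambda(\hat x^*)\quad\text{for some }\hat x^*\in\Ran(\A^T).
\end{equation}

\begin{definition}
For $x^*\in\partial f(x)$, the \emph{Bregman distance} from $x$ to $\hat x$ is
\[
 D_f^{x^*}(x,\hat x)=f(\hat x)-f(x)-\scp{x^*}{\hat x-x}.
\]
\end{definition}

By \eqref{eq:c} we have $\scp{x^*}{x}=\|x\|^2+\lambda\|x\|_1$. This gives two
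known formulas (cf.~\cite{SL}):
\begin{align}
 D_f^{x^*}(x,\hat x)
 &=\tfrac12\|x\|^2-\scp{x^*}{\hat x}+f(\hat x)\label{eq:D1}\\
 &=\tfrac12\|x-\hat x\|^2
   +\sum_{j=1}^n\bigl(\lambda|\hat x_j|-c_j\hat x_j\bigr).\label{eq:D2}
\end{align}
The $j$th term of the sum lies in $[0,2\lambda|\hat x_j|]$. In particular,
$\|x-\hat x\|^2\le 2D_f^{x^*}(x,\hat x)$.

\section{Interpretations}\label{sec:interp}

\subsection{Descent on the Dual Function}
For $x^*=\A^Ty$, formula \eqref{eq:D1} is the optimality gap of the dual
function $\frac12\|S_\lambda(\A^Ty)\|^2-\scp{b}{y}$, whose gradient is $\A x-b$;
see~\cite{LY,Pet,SL}. In these terms, Lemma~\ref{lem:step} below is the usual
descent estimate and Lemma~\ref{lem:eb} is a Polyak--\L{}ojasiewicz inequality.
We keep this division of the proof from~\cite{SL,TL}.

\subsection{The Error as a Weighted Minimum Norm Solution}
Suppose that $x^*-\hat x^*=\A^Ty$. Then $x-\hat x=\Theta\A^Ty$, where $\Theta$
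is a nonnegative diagonal matrix of difference quotients of $S_\lambda$. If
$\A\Theta\A^T$ is invertible, it follows that
\[
 x-\hat x=\Theta\A^T(\A\Theta\A^T)^{-1}(\A x-b).
\]
The matrix on the right is a scaled pseudoinverse, and its norm is bounded
independently of $\Theta$~\cite{OL,Ste,Tod}. So we need no lower bound on the
difference quotients, and the flat part of $S_\lambda$ causes no difficulty.

\section{Convergence analysis}\label{sec:conv}

We first bound the Euclidean error by the residual.

\begin{lemma}\label{lem:sign}
If $x^*\in\Ran(\A^T)$ and $x=S_\lambda(x^*)$, then
$\smin(\A)\,\|x-\hat x\|\le\|\A x-b\|$.
\end{lemma}

\begin{proof}
We may assume $v=x-\hat x\ne0$. By \eqref{eq:mult} we can write
$x^*-\hat x^*=\A^Ty$. Since $S_\lambda$ is nondecreasing,
$\sign((\A^Ty)_j)=\sign(v_j)$ whenever $v_j\ne0$. Let $u$ minimize $\|\A u\|$
over the compact set
\[
 K=\bigl\{u\in\RR^n : \|u\|=1,\
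   \sign(u_j)\in\{0,\sign(v_j)\}\text{ for all }j\bigr\},
\]
and let $J$ be the support of $u$. All unit vectors that are supported in $J$
and close enough to $u$ belong to $K$. Hence $u_J$ is a local minimizer of the
Rayleigh quotient of $\A_J^T\A_J$, and therefore an eigenvector. So $\|\A u\|$
is a singular value of $\A_J$. It is positive, because
\[
 \scp{y}{\A u}=\sum_{j\in J}(\A^Ty)_j\,u_j>0 .
\]
As $v/\|v\|\in K$, we obtain
$\|\A x-b\|=\|\A v\|\ge\|\A u\|\,\|v\|\ge\smin(\A)\,\|v\|$.
\end{proof}

The error bound for the Bregman distance now follows coordinate by coordinate.

\begin{lemma}\label{lem:eb}
If $x^*\in\Ran(\A^T)$ and $x=S_\lambda(x^*)$, then
\[
 D_f^{x^*}(x,\hat x)\le\gamma_0\,\|\A x-b\|^2,\qquad\text{where}\quad
 \gamma_0=\frac1{\smin^2(\A)}\Bigl(\frac12+\frac{2\lambda}{\xmin}\Bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:c}, the $j$th term of the sum in \eqref{eq:D2} vanishes if
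$\hat x_j=0$ or $x_j\hat x_j>0$. Otherwise
$|x_j-\hat x_j|\ge|\hat x_j|\ge\xmin$, and the term is at most
$2\lambda|\hat x_j|\le2\lambda|x_j-\hat x_j|^2/\xmin$. Thus
\[
 D_f^{x^*}(x,\hat x)\le
 \Bigl(\frac12+\frac{2\lambda}{\xmin}\Bigr)\|x-\hat x\|^2,
\]
and Lemma~\ref{lem:sign} gives the claim.
\end{proof}

It remains to estimate the progress made in one step. Weights and probabilities
are coupled as in \cite[Assumption~1]{TL} and~\cite{MTMN}.

\begin{assumption}\label{ass}
There is $\alpha>0$ such that $p_iw_i/\|a_i\|^2=\alpha/\|\A\|_F^2$ for all $i$.
\end{assumption}

In particular, $0<w_i\le\sigma_{\max}(\W)$. From now on we abbreviate
$D_k=D_f^{x_k^*}(x_k,\hat x)$ and
\[
 L(\alpha)=\alpha-\frac{\alpha}{2\eta}
 \Bigl(\frac{\alpha}{\|\A\|_F^2}(\eta-1)\,\sigma_{\max}^2(\A)
       +\sigma_{\max}(\W)\Bigr).
\]

\begin{lemma}\label{lem:step}
If Assumption~\ref{ass} holds, then the iteration \eqref{eq:rska} satisfies
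\[
 \EE_k[D_{k+1}]\le D_k-\frac{L(\alpha)}{\|\A\|_F^2}\,\|\A x_k-b\|^2 .
\]
\end{lemma}

\begin{proof}
The norm $\|x_{k+1}\|$ is the distance from $x_k^*-\delta_k$ to the cube
$[-\lambda,\lambda]^n$, and this cube contains $x_k^*-x_k$. Hence
$\|x_{k+1}\|\le\|x_k-\delta_k\|$, and \eqref{eq:D1} gives
\begin{equation}\label{eq:descent}
 D_{k+1}\le D_k-\scp{\delta_k}{x_k-\hat x}+\tfrac12\|\delta_k\|^2 .
\end{equation}
Put $r=\A x_k-b$ and $\beta=\alpha/\|\A\|_F^2$. Given the past, $\delta_k$ is
the mean of $\eta$ independent copies of $g=w_ir_ia_i/\|a_i\|^2$, where
$i\sim p$. By Assumption~\ref{ass},
\[
 \EE_k[g]=\beta\A^Tr,\qquad
 \EE_k\|g\|^2=\beta\sum_{i=1}^m w_ir_i^2\le\beta\,\sigma_{\max}(\W)\,\|r\|^2 .
\]
Therefore $\EE_k\scp{\delta_k}{x_k-\hat x}=\beta\|r\|^2$ and, by independence,
\[
 \EE_k\|\delta_k\|^2
 =\frac{\EE_k\|g\|^2+(\eta-1)\|\EE_k[g]\|^2}{\eta}
 \le\frac\beta\eta
   \Bigl(\sigma_{\max}(\W)+\beta(\eta-1)\,\sigma_{\max}^2(\A)\Bigr)\|r\|^2 .
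\]
Applying $\EE_k$ to \eqref{eq:descent} completes the proof.
\end{proof}

\subsection{General Convergence Result}

The following is \cite[Theorem~4.8]{TL}, with an improvement added in the last
sentence.

\begin{theorem}[Noiseless case]\label{thm:main}
Suppose that $\eta>1$ and that Assumption~\ref{ass} holds with
\begin{equation}\label{eq:alpha}
 0<\alpha<2\,\frac{\bigl(\eta-\frac12\sigma_{\max}(\W)\bigr)\|\A\|_F^2}
                  {\sigma_{\max}^2(\A)\,(\eta-1)} .
\end{equation}
Define
\[
 \gamma=\frac1{\smin^2(\A)}\cdot\frac{\xmin+2\lambda}{\xmin},\qquad
 q=1-\frac1\gamma\cdot\frac{L(\alpha)}{\|\A\|_F^2}.
\]
Then $q\in(0,1)$, and for all $k\ge0$ the iterates \eqref{eq:rska} satisfy
\begin{align*}
 \EE\bigl[D_f^{x_{k+1}^*}(x_{k+1},\hat x)\bigr]
   &\le q\cdot\EE\bigl[D_f^{x_k^*}(x_k,\hat x)\bigr],\\
 \EE\bigl[\|x_k-\hat x\|^2\bigr]&\le 2\,q^k f(\hat x).
\end{align*}
Both estimates also hold with the smaller factor
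$q_0=1-L(\alpha)/(\gamma_0\|\A\|_F^2)\in[0,q)$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:alpha} gives $L(\alpha)>0$. Since $0<\gamma_0<\gamma$, we
have $q_0<q<1$. Each $\delta_k$ is a combination of rows of $\A$, so
$x_k^*\in\Ran(\A^T)$ for all $k$. Lemmas~\ref{lem:eb} and~\ref{lem:step} yield
$\EE_k[D_{k+1}]\le q_0D_k$, and hence
\[
 0\le\EE[D_{k+1}]\le q_0\,\EE[D_k]\le q\,\EE[D_k].
\]
As $D_0=f(\hat x)>0$, the case $k=0$ shows that $q_0\ge0$, and thus $q>0$.
Finally, \eqref{eq:D2} and induction give
$\EE\|x_k-\hat x\|^2\le2\,\EE[D_k]\le2q_0^kf(\hat x)\le2q^kf(\hat x)$.
\end{proof}

\begin{remark}[The constant in the error bound]
We have $\gamma/2\le\gamma_0<\gamma$, so the gain over~\cite{SL,TL} is at most a
factor of two. Lemma~\ref{lem:eb} can hold with equality. Take $m=n=1$,
$\A=(\sigma)$ with $\sigma>0$, $\hat x>0$ and $x^*=-\lambda$. Then $x=0$, and
both sides equal $\frac12\hat x^2+2\lambda\hat x$. Hence $\gamma_0$ is the best
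constant in that lemma which depends only on $\smin(\A)$, $\xmin$ and $\lambda$.
\end{remark}

\begin{remark}[Relaxation and batch size one]
The function $L$ is the same as in~\cite{TL}, so the relaxation parameters that
optimize $q$ there also optimize $q_0$. The hypotheses $\eta>1$ and
\eqref{eq:alpha} were used only to ensure $L(\alpha)>0$. The proof therefore
also covers the standard randomized sparse Kaczmarz method, for which
$\eta=\alpha=1$, $\W=\mathbf I$ and $L(\alpha)=\frac12$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The explicit linear rate of RSKA follows from three elementary estimates. The
residual controls the Euclidean error because shrinkage is monotone. The
Euclidean error controls the Bregman distance because a coordinate adds to the
nonquadratic part only if its error is at least $\xmin$. One averaged step
lowers the expected Bregman distance by a multiple of the squared residual. The
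first two estimates use nothing about the iteration except that
$x_k=S_\lambda(x_k^*)$ with $x_k^*\in\Ran(\A^T)$. They can therefore replace the
quoted error bound in other analyses too, such as those of the linearized
Bregman method and of RSKA with noisy data in~\cite{TL}.

\end{document}
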